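# Threshold Representations of Shadow Minimization Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** KK-MBF functions are the monotone Boolean functions that come from the Kruskal–Katona theorem. They describe compatible sets of constraints under a fixed order of priorities. We ask how often such priorities can be replaced by weights and a budget, that is, how many KK-MBF functions of $n$ variables are threshold functions. The answer is $2^{n^2/2+O(n\log n)}$. On the logarithmic scale this is half of the count of all threshold functions, yet it is a vanishing fraction of the KK-MBF class. We also show that every KK-MBF function of $n\ge2$ variables is the sign of a polynomial of degree at most $\lceil\log_2 n\rceil$, and that its zeros are described by $O(n^2)$ linear inequalities. In the worst case, the first bound is sharp up to an additive 2 and the second up to a constant factor.

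**Key words:** monotone Boolean function, KK-MBF class, threshold function, Chow parameters, threshold degree, threshold number.

## 1. Introduction

The compatible subsets of $n$ constraints are the zeros of a monotone Boolean function (MBF). There are two common ways to give this model more structure. In the first, every constraint has a weight, and a subset is compatible when its total weight is within a budget. This leads to threshold functions. In the second, the constraints have priorities, and compatibility passes between subsets of equal size along the lexicographic order. This leads to the KK-MBF class of Aslanyan, Katona and Sahakyan (2024), whose members are the shadow minimizing families of Kruskal (1963) and Katona (1968).

Each class has been counted on its own. For threshold functions, the classical lower bound has the form $2^{n^2/2-O(n)}$ (Yajima and Ibaraki, 1965). Zuev (1989) showed that the true exponent is asymptotic to $n^2$, and Kahn, Komlós and Szemerédi (1995) refined it to $n^2-n\log_2 n+O(n)$. For later work see Baldi and Vershynin (2019) and Xie (2026). KK-MBF functions correspond to $f$-vectors of simplicial complexes, which Linusson (1999) enumerated recursively. Klivans and Reiner (2008) compare uniform threshold families with the wider class of shifted families through their degree sequences.

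Aslanyan *et al.* (2024) list the KK-MBF and threshold classes side by side. Their special KK-MBF functions, given by segments of the lexicographic order of the whole cube, supply about $2^n$ common members. The size of the intersection does not appear to have been considered. Our question is therefore: *to what extent can priorities be expressed by weights?*

With the order of the variables fixed, we prove the following.

- There are $2^{n^2/2+O(n\log n)}$ threshold KK-MBF functions (Proposition 4). Consequently, the optimal worst-case number of membership queries for this subclass is $n^2/2+O(n\log n)$.
- For $n\ge2$, the largest threshold degree of a KK-MBF function lies between $\lceil\log_2 n\rceil-2$ and $\lceil\log_2 n\rceil$ (Proposition 7).
- The largest number of linear inequalities needed to describe the zeros of a KK-MBF function is $\Theta(n^2)$ (Proposition 8).

The main work is the lower bound in the first statement. As in Zuev's method, we distinguish hyperplanes by the vertices lying on them. In our case the hyperplane must also respect the lexicographic order of the layers, so we replace the random choice of vertices by an explicit construction.

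Section 2 fixes the terminology. The construction occupies Section 3, and Section 4 derives the count. Section 5 treats functions that need more than one linear inequality, and Section 6 lists the remaining questions.

## 2. Preliminaries

### 2.1. KK-MBF Functions

Vertices of $B^n=\{0,1\}^n$ are written as words. We denote by $|x|$ the number of ones of $x$, by $\bar x$ its complement, and by $N(x)=\sum_i x_i2^{n-i}$ its serial number. The $k$-th layer is $L_k=\{x:|x|=k\}$. The expression $[P]$ equals 1 if the statement $P$ holds and 0 otherwise. Logarithms are binary. *Units* and *zeros* of a function are the vertices where it equals 1 and 0.

**Definition 1.** A monotone Boolean function $f$ on $B^n$ is a *KK-MBF function* if $f(x)\le f(y)$ whenever $|x|=|y|$ and $N(x)\le N(y)$. The class of these functions is $\mathcal K_n$.

The *first unit* of a layer is its unit with the least serial number. We shall use an immediate sufficient condition for $f\in\mathcal K_n$:

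$$f(x)\le f(y)\quad\text{whenever } |x|\le|y| \text{ and } N(x)\le N(y).\tag{1}$$

### 2.2. Threshold Functions

A *threshold function* has the form $[w\cdot x\ge\theta]$ with real $w$ and $\theta$. Let $\mathcal T_n$ be the set of threshold functions in $\mathcal K_n$.

A real vector $v$ is *superincreasing* if $v_i>\sum_{j>i}v_j$ for every $i$. In particular, its entries are positive, and $v\cdot x$ increases strictly with $N(x)$. By (1), for such $v$ and $\lambda>0$, the function

$$f(x)=[\,\lambda|x|+v\cdot x\ge\theta\,]\tag{2}$$

belongs to $\mathcal T_n$.

Not every KK-MBF function is a threshold function. On $B^6$, the function $(x_1\vee x_2)\wedge[|x|\ge3]$ satisfies (1). Its zeros $110000$ and $001111$ have the same vector sum as its units $101100$ and $010011$, so no hyperplane separates them.

Let $s_0$ be the number of units of $f$, and let $s_i$ be the number of units with $x_i=1$. Then $(s_1,\dots,s_n)$ is the associated vector of partitions in the terminology of Aslanyan *et al.* (2024), and $S(f)=(s_0,\dots,s_n)$ is the vector of *Chow parameters*. The theorem of Chow (1961) states that if $f$ is a threshold function and $g$ is any Boolean function with $S(g)=S(f)$, then $g=f$.

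## 3. Construction of Threshold KK-MBF Functions

We shall prescribe the first units of almost all layers at once and then find a function (2) having them. Each prescribed word will consist of a short head, a fixed middle part and a free final part. On layer $k$ the free part has length about $2\min(k,n-k)$, and these lengths add up to about $n^2/2$.

### 3.1. Balanced Tables

A *table* is a family $(x^k)_{k\in K}$ of binary words of equal length, indexed by a finite set $K$ of integers. Its columns are functions on $K$. Its *span* is the real linear span of the columns and the constant 1.

**Definition 2.** A table is *balanced* if there are $\lambda>0$, $\theta$ and a superincreasing $v$ such that $\lambda k+v\cdot x^k=\theta$ for all $k\in K$.

The definition does not require $|x^k|=k$. However, if the words have length $n$, then every row with $|x^k|=k$ is the first unit on $L_k$ of the function (2).

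**Proposition 1.** *Let $(x^k)$ be a balanced table and let $(y^k)$ be a table with the same index set. Suppose that, for some superincreasing $v'$, the function $k\mapsto v'\cdot y^k$ lies in the span of $(x^k)$. Then the table of concatenations $(x^ky^k)$ is balanced.*

*Proof.* Write $v'\cdot y^k=c_0+c\cdot x^k$. Then

$$\lambda k+(v-\varepsilon c)\cdot x^k+\varepsilon v'\cdot y^k=\theta+\varepsilon c_0 .$$

The vector $(v-\varepsilon c,\varepsilon v')$ is superincreasing for small $\varepsilon>0$, because the defining inequalities are strict. ∎

Taking powers of 2 for $v'$, we obtain two operations that preserve balance.

- **(a)** If a function in the span takes values in $\{0,\dots,2^q-1\}$, its $q$ binary digits may be appended as columns.
- **(b)** The product of two 0–1 functions in the span can be added to the span at the cost of two columns. Indeed, it is the leading digit of their sum.

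### 3.2. A Triangular System of Relations

Let $R\ge4$, $d=\lceil(\log R)/3\rceil$ and $m=3d$. We identify each $r\in V=\{0,\dots,R-1\}$ with the word $r_1\dots r_m$ having serial number $r$. A function on $V$ is *affine* if it is an affine function of these digits.

**Proposition 2.** *For some $P\le R$ there are 0–1 functions $A_i,X_i$ on $V$ and linear functionals $\Delta_i$, $1\le i\le P$, with the following properties. Each $\Delta_i\varphi$ is a sum of two values of $\varphi$ minus a sum of two other values, and:*

1. *$\Delta_iA_i=-1$, $\Delta_iX_i=2$, and $\Delta_iA_j=\Delta_iX_j=0$ for $j<i$;*
2. *if $\Delta_i\varphi=0$ for all $i$, then $\varphi$ is affine;*
3. *if $\Delta_i$ uses the value at $r$, then $i\le R-r+3m$;*
4. *for every $r$, at most $3m2^d$ indices $i$ have $A_i(r)+X_i(r)\ne0$.*

*Proof.* An *interval of depth* $\delta$ is the set of all words of $B^m$ with a given prefix of length $\delta$. It consists of consecutive integers, and any two intervals are nested or disjoint. Let $e_b$ be the word whose only 1 is in position $b$.

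Take $\alpha\in V$ with $|\alpha|\ge2$, and let $a<b$ be the positions of its last two ones. Let $c$ be the largest multiple of $d$ smaller than $a$, and put $t=\min(b-1,c+d)$. Thus

$$c<a\le t<b,\qquad c\in\{0,d,2d\}.$$

Let $I_\alpha\subsetneq J_\alpha$ be the intervals of depths $t$ and $c$ containing $\alpha$. Denote their least elements by $\alpha'$ and $\alpha''$, so that $\alpha=\alpha'+e_b$. Define

$$\Delta_\alpha\varphi=\bigl(\varphi(\alpha''+e_b)-\varphi(\alpha'')\bigr)-\bigl(\varphi(\alpha'+e_b)-\varphi(\alpha')\bigr).$$

The three arguments other than $\alpha$ arise from $\alpha$ by replacing at least one 1 by 0. Hence they belong to $V$. Put

$$g_\alpha(r)=[r\in I_\alpha],\qquad h_\alpha(r)=[r\in J_\alpha]\,r_b,$$

$$A_\alpha=g_\alpha h_\alpha=[r\in I_\alpha]\,r_b,\qquad X_\alpha=g_\alpha+h_\alpha-2A_\alpha .$$

So $A_\alpha$ and $X_\alpha$ are the two binary digits of $g_\alpha+h_\alpha$.

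Number the words $\alpha$ by $1,\dots,P$ in decreasing order of $\max I_\alpha$. Among equal maxima, larger intervals come first. Remaining ties are broken arbitrarily.

*Property 1.* At $\alpha,\ \alpha',\ \alpha''+e_b,\ \alpha''$ the pair $(g_\alpha,h_\alpha)$ takes the values $(1,1),(1,0),(0,1),(0,0)$. This gives the first two equalities.

Let $\beta$ precede $\alpha$, and let $b'$ be the position of its last 1. It suffices to show that $\Delta_\alpha$ annihilates $[r\in Q]$ and $[r\in Q]\,r_{b'}$ for $Q\in\{I_\beta,J_\beta\}$. Since $Q\supseteq I_\beta$, the numbering implies that $\max Q\ge\max I_\alpha$ and that $Q$ is not a proper subset of $I_\alpha$. There are two cases.

- $Q$ lies entirely above $I_\alpha$. Then both functions vanish at all four arguments of $\Delta_\alpha$.
- $Q\supseteq I_\alpha$. Then $Q$ has depth $\delta\le t<b$, so $[r\in Q]$ does not depend on $r_b$. As $\Delta_\alpha$ annihilates every function independent of $r_b$, only the function $[r\in Q]\,r_{b'}$ with $b'=b$ remains.

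On this remaining function, $\Delta_\alpha$ equals $[\alpha''\in Q]-1$, which is 0 if $\delta\le c$. Suppose that $\delta>c$. By construction, $\delta$ is a multiple of $d$ or equals $b-1$. Hence $\delta\ge t$, and so $Q=I_\alpha$. If $Q=J_\beta$, then $I_\beta\subsetneq I_\alpha$, contrary to the numbering. If $Q=I_\beta$, then $\beta=\min Q+e_b=\alpha$, which is also impossible.

*Property 2.* Every $\Delta_\alpha$ annihilates affine functions. Subtracting one, we may assume that $\varphi$ vanishes on the words of $V$ with at most one 1. The equations $\Delta_\alpha\varphi=0$ then give $\varphi(\alpha)=0$ by induction on $|\alpha|$.

*Property 3.* If $\Delta_\alpha$ uses $r$, then $r\le\alpha\le\max I_\alpha$. The words with $\max I_\alpha\ge r$ form an initial segment of the numbering. At most $R-r$ of them satisfy $\alpha\ge r$. Each of the others has $r\in I_\alpha$, so it is determined by its pair $(t,b)$. Since $t\in\{b-1,d,2d\}$, there are at most $3m$ such pairs.

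*Property 4.* Both $A_\alpha$ and $X_\alpha$ vanish outside $J_\alpha$. There are three possibilities for an interval $J_\alpha$ containing $r$. Given $J_\alpha$, the word $\alpha$ is determined by $b$ and its digits in positions $c+1,\dots,c+d$. ∎

### 3.3. Heads and Tails

Let $n$ be sufficiently large, and put

$$R=\lfloor n/4\rfloor-\lceil3\log n\rceil,\qquad T=4R+2,\qquad H=n-T .$$

Then $12\log n-2\le H=O(\log n)$ and $m\le\log n+1$.

The rows of our table form four groups, $\gamma=0,1,2,3$. For $r\in V$, the row $(\gamma,r)$ has index

$$k(\gamma,r)=\begin{cases}2r+\gamma,&\gamma=0,1,\\ n-2r-(\gamma-2),&\gamma=2,3.\end{cases}$$

These indices are distinct. They are less than $2R$ exactly for $\gamma=0,1$.

We define words $y(\gamma,r)\in B^T$ in two steps.

1. For $1\le i\le P$, call $j=4i-3+\gamma$ the *pivot* of $(\gamma,i)$. Write $A_i(r),X_i(r),X_i(r)$ in positions $j,j+1,j+2$. Write 0 in all remaining positions.
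2. Overwrite the last $\ell_r=\max(0,4r-12m)$ positions by arbitrary digits. We call these positions *free*.

The *tail* of row $(\gamma,r)$ is $y(\gamma,r)$ for $\gamma=0,1$, and its complement for $\gamma=2,3$.

**Proposition 3.** *There are heads of length $H$, one for each row, such that the table of heads followed by tails is balanced for every choice of the free digits.*

*Proof.* Let $W$ be the space of functions of $(\gamma,r)$ that are affine in $r$ for each fixed $\gamma$.

*Heads.* We build a balanced table whose span contains $W$. Let $q=\lfloor\log n\rfloor+1$, and start with the $q+1$ binary digits of $2^q+2R-1-k$. This table is balanced, with $\lambda=1$ and powers of 2 as weights. Its span contains $k$. It also contains $\sigma=[\gamma\ge2]$, since the leading digit is $1-\sigma$.

By (a), append the $m+1$ digits $u_1,\dots,u_m,\pi$ of

$$k-\sigma\,(n+1-2^{m+1}).$$

For $\gamma=0,1$ these are the digits of $2r+\gamma$. For $\gamma=2,3$ they are the complemented digits of $2r+\gamma-2$. Thus $(\sigma,\pi)$ identifies the group, and within each group the word $u_1\dots u_m$ is always $r$ or always $\bar r$.

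By (b), add the products $\sigma\pi$, $\sigma u_i$, $\pi u_i$ and $\sigma\pi u_i$ for $1\le i\le m$. The span now contains $W$. We have used $q+7m+4\le8\log n+12\le H$ columns. Append zero columns, by (a), to reach length $H$.

*Tails.* By Proposition 1, it remains to find a superincreasing $v\in\mathbb R^T$ such that $v\cdot y(\gamma,r)$ belongs to $W$. Complementation causes no difficulty, since $v\cdot\bar y=\sum_jv_j-v\cdot y$.

Fix $(\gamma,i)$ with pivot $j$, and apply $\Delta_i$ coordinatewise to $r\mapsto y(\gamma,r)$. This gives a vector $z$ with entries in $[-2,2]$. By Property 3 and $i\le R$, each of the four rows involved has $j+2\le4i+2\le T-\ell_r$. So the free digits do not affect the first $j+2$ entries of $z$, and Property 1 gives

$$z=(0,\dots,0,-1,2,2,z_{j+3},\dots,z_T),$$

with $-1$ in position $j$. The equation $v\cdot z=0$ reads

$$v_j=2v_{j+1}+2v_{j+2}+\sum_{p>j+2}z_pv_p .\tag{3}$$

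Different pairs $(\gamma,i)$ have different pivots. We may therefore put $v_T=1$ and define $v_j$ for $j=T-1,\dots,1$ by (3) if $j$ is a pivot, and by $v_j=2v_{j+1}$ otherwise.

Suppose that $(v_{j+1},\dots,v_T)$ is superincreasing. If $j$ is a pivot, the last sum in (3) exceeds $-2v_{j+2}$. Hence in both cases

$$v_j\ge2v_{j+1}>\sum_{p>j}v_p .$$

By induction, $v$ is superincreasing. All equations (3) hold, so $v\cdot y(\gamma,r)$ belongs to $W$ by Property 2. ∎

## 4. Cardinality of the Threshold Subclass

Let $\mathcal S_n=\{S(f):f\in\mathcal K_n\}$ be the set of Chow vectors of all KK-MBF functions.

**Proposition 4.** *Both $\log|\mathcal T_n|$ and $\log|\mathcal S_n|$ equal $n^2/2+O(n\log n)$. The lower bound is already attained by functions of the form* (2).

*Proof.* Chow's theorem gives $|\mathcal T_n|\le|\mathcal S_n|$.

*Upper bound.* For $f\in\mathcal K_n$ and $1\le i<n$,

$$s_i-s_{i+1}=\sum_{p\in B^{i-1}}\ \sum_{z\in B^{n-i-1}}\bigl(f(p10z)-f(p01z)\bigr).$$

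Every term is 0 or 1. If a term is 1, the first unit of the layer $k=|p|+|z|+1$ lies between $p01z$ and $p10z$, so it begins with $p$. Thus $k$ and $z$ determine the term, and

$$0\le s_i-s_{i+1}\le(n-1)2^{n-i-1}.$$

These differences, together with $s_0$ and $s_n$, determine $S(f)$. Therefore

$$|\mathcal S_n|\le(2^n+1)^2\,n^{n-1}\,2^{(n-1)(n-2)/2}=2^{n^2/2+O(n\log n)}.$$

*Lower bound.* Take the table of Proposition 3. In rows with $r<\sqrt n$, fix the free digits arbitrarily. In each other row, choose them so that the whole word belongs to $L_{k(\gamma,r)}$.

For $\gamma=0,1$ this requires $2r+\gamma$ ones in the word, and for $\gamma=2,3$ it requires $2r+\gamma-2$ zeros. The head contributes at most $H$ to this number. By Property 4, the non-free part of the tail contributes at most $9m2^d$. In either case, the free part of $y(\gamma,r)$ must contain exactly $\ell_r/2+\delta$ ones, where the integer $\delta$ depends only on the row and

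$$|\delta|\le H+9m2^d+6m+1=O(n^{1/3}\log n).$$

For large $n$ we have $|\delta|\le\sqrt n\le r\le\ell_r/2$.

Let $E$ be the binary entropy function. The standard inequalities $\binom{\ell}{p\ell}\ge2^{\ell E(p)}/(\ell+1)$ and $E(p)\ge4p(1-p)$ give

$$\log\binom{\ell_r}{\ell_r/2+\delta}\ \ge\ \ell_r-\frac{4\delta^2}{\ell_r}-\log(n+1)\ \ge\ 4r-\frac{2n}{r}-O(\log n).$$

The choices in different rows are independent. By Proposition 3, each combination yields a function (2) whose first units on the corresponding layers are the chosen words. Different combinations therefore yield different functions, and

$$\log|\mathcal T_n|\ \ge\ 4\sum_{\sqrt n\le r<R}\Bigl(4r-\frac{2n}r-O(\log n)\Bigr)=8R^2-O(n\log n)=\frac{n^2}2-O(n\log n).\qquad∎$$

We give two consequences. The first compares the subclass with the whole class.

**Proposition 5.** *For large $n$, all but a fraction $2^{-0.22n^2}$ of the functions in $\mathcal K_n$ share their Chow vector with another function in $\mathcal K_n$. In particular, they are not threshold functions.*

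*Proof.* There are at most $|\mathcal S_n|$ exceptional functions, so a rough lower bound on $|\mathcal K_n|$ suffices. Let $q=\lfloor\log n\rfloor+1$. For $q\le k\le n-q$, choose $a^k\in L_k$ whose first $q$ digits represent $n-k$. Put $f(x)=1$ exactly when $|x|\ge k$ and $N(x)\ge N(a^k)$ for some $k$.

This function satisfies (1). Since $N(a^k)$ decreases with $k$, the vertex $a^k$ is its first unit on $L_k$. There are $\binom{n-q}{k-\omega_k}$ choices of $a^k$, where $0\le\omega_k\le q$. Hence

$$\log|\mathcal K_n|\ge(1-o(1))\,n^2\int_0^1E(p)\,dp=\Bigl(\frac1{2\ln2}-o(1)\Bigr)n^2 .$$

Finally, $1/(2\ln2)-1/2>0.22$. ∎

**Proposition 6.** *The least worst-case number of membership queries that identifies an unknown $f\in\mathcal T_n$ is $n^2/2+O(n\log n)$.*

*Proof.* At least $\log|\mathcal T_n|$ queries are needed. For the upper bound, process the layers one at a time. Let $p_j$ be the proportion of the remaining candidates that have exactly $j$ zeros on the current layer. A query on this layer compares $j$ with a number of our choice. By the alphabetic coding theorem of Gilbert and Moore (1959), there is a comparison tree that finds each $j$ with $p_j>0$ in at most $\log(1/p_j)+2$ steps. Summed over the layers, these costs telescope to at most $\log|\mathcal T_n|+2(n+1)$. ∎

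## 5. Non-Threshold KK-MBF Functions

Let $\mu(f)$ be the number of *nontrivial* layers, that is, layers containing both zeros and units. Clearly $\mu(f)\le n-1$. We use two observations about $f\in\mathcal K_n$.

**(A)** If $\mu(f)\le1$, then $f$ is a threshold function. For $\mu(f)=0$ it is monotone and symmetric. Otherwise, let $a$ be the first unit of the nontrivial layer $L_k$. By monotonicity, the lower layers consist of zeros and the higher ones of units. So $f(x)=[\,2^n|x|+N(x)\ge2^nk+N(a)\,]$.

**(B)** The restrictions $f_0,f_1$ of $f$ to $x_1=0$ and $x_1=1$ belong to $\mathcal K_{n-1}$, and $\mu(f_0)+\mu(f_1)\le\mu(f)$. Indeed, if both halves of a layer were nontrivial, a unit beginning with 0 would precede a zero beginning with 1.

### 5.1. One Polynomial Inequality

The *threshold degree* $\deg_\pm f$ is the least degree of a real polynomial that is positive on the units of $f$ and negative on its zeros. The upper bound below adapts the rank argument for decision trees (Blum, 1992). The lower bound uses the symmetrization method of Minsky and Papert (1969), and their theorem that parity of $m$ variables has threshold degree $m$.

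**Proposition 7.** *If $f\in\mathcal K_n$ and $\mu(f)\ge1$, then $\deg_\pm f\le1+\lfloor\log\mu(f)\rfloor$. For $n\ge2$,*

$$\lceil\log n\rceil-2\ \le\ \max_{f\in\mathcal K_n}\deg_\pm f\ \le\ \lceil\log n\rceil .$$

*Proof.* We use induction on $n$. By (A), we may assume $\rho=\lfloor\log\mu(f)\rfloor\ge1$. By (A), (B) and induction, both restrictions have threshold degree at most $\rho+1$. One of them has at most $\mu(f)/2$ nontrivial layers, and hence threshold degree at most $\rho$.

Let $p_0,p_1$ be the corresponding polynomials. For large $M$, both $p_0+Mx_1p_1$ and $p_1+M(1-x_1)p_0$ represent $f$, and one of them has degree at most $\rho+1$. This proves the first statement. The upper bound follows, since $1+\lfloor\log(n-1)\rfloor=\lceil\log n\rceil$.

For the lower bound we may assume $m=\lceil\log n\rceil-2\ge1$. Then $n\ge2^{m+1}+1\ge2^m+2m-1$. Write $x=yz$ with $y\in B^m$, and put

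$$f(x)=\bigl[\,|x|\ge m+N(\bar y)+(|y|\bmod 2)\,\bigr].$$

When $N(y)$ grows by 1, the right-hand side of the inequality does not increase. So $f$ satisfies (1).

Take a polynomial representing $f$ and average it over all permutations of the variables in $z$. On the cube, the result equals $p(y,|z|)$ for a polynomial $p$ of no larger total degree. Substitute for $|z|$ the affine function $m+N(\bar y)-|y|$, whose values are integers between $0$ and $m+2^m-1\le n-m$. The resulting polynomial in $y$ is positive for even $|y|$ and negative for odd $|y|$. Its degree is therefore at least $m$. ∎

### 5.2. Systems of Linear Inequalities

The *threshold number* $\tau(f)$ is the least number of linear inequalities whose common solutions in $B^n$ are exactly the zeros of $f$. For general MBFs it can be exponential in $n$ (Hammer, Ibaraki and Peled, 1981). Our lower bound uses the method of pairwise conflicting units from that paper and from Chvátal and Hammer (1977).

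**Proposition 8.**

$$\frac{n^2}{27}-O(n\log n)\ \le\ \max_{f\in\mathcal K_n}\tau(f)\ \le\ 1+\frac{n(n-1)}2 .$$

*Proof.* We have $\tau(f)\le\tau(f_0)+\tau(f_1)$: for large $M$, relax the inequalities for $f_0$ by $Mx_1$ and those for $f_1$ by $M(1-x_1)$. Put $\nu=\lfloor\mu(f)/2\rfloor$. We claim that $\tau(f)\le1+n\nu$. For $\nu=0$ this is (A). Otherwise, (B) and induction give $\tau(f)\le2+(n-1)\nu\le1+n\nu$. The upper bound follows.

For the lower bound, let $n$ be large. Choose $m$ with $n/6<2^m\le n/3$, and put

$$q=2\lceil\log n\rceil,\qquad t=\bigl\lfloor(n-2^{m+1}-2m-4q)/3\bigr\rfloor .$$

Then $2^mt\ge n^2/27-O(n\log n)$. For $w\in B^m$, define a word and a number by

$$\eta_w=w\,\bar w\,(01)^t,\qquad k_w=m+t+2q+2N(\bar w).$$

Given $x\in B^n$, let $w$ and $\xi$ be its prefixes of lengths $m$ and $2m+2t$. Put

$$f(x)=\bigl[\,|x|\ge k_w+2\,[N(\xi)<N(\eta_w)]\,\bigr].$$

The bound on $|x|$ is a nonincreasing function of $N(x)$, so $f$ satisfies (1).

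Assign distinct words $u=u(w,j)\in B^q$ to the pairs $w\in B^m$, $1\le j\le t$, and consider

$$x(w,j)=w\,\bar w\ (01)^{j-1}\,10\,(00)^{t-j}\ u\,\bar u\,u\,\bar u\ 1^{\,t-j+2N(\bar w)}\,0\dots0 .$$

By the choice of $t$, this word fits into $n$ positions. It has $k_w$ ones and its prefix exceeds $\eta_w$, so it is a unit.

Take two of these units. We can name them $x=x(w,j)$ and $x'=x(w',j')$ so that some position $i$ with $m<i\le2m+2t$ has the following properties: $x_i=0$, $x'_i=1$, and $x'$ agrees with $\eta_{w'}$ in positions $1,\dots,i$. If $w\ne w'$, take a position where the blocks $\bar w$ and $\bar w'$ differ. If $w=w'$, let $j<j'$ and take $i=2m+2j$. Moreover, the block $u\bar uu\bar u$ contains two positions where $x$ has 1 and $x'$ has 0.

Exchange these three coordinates between $x$ and $x'$. The prefixes $w,w'$ are unchanged. The first new word has $k_w-1$ ones, so it is a zero. The second has $k_{w'}+1$ ones and a prefix smaller than $\eta_{w'}$, so it is a zero as well.

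These two zeros have the vector sum $x+x'$. Hence no linear inequality satisfied by all zeros can be violated by both $x$ and $x'$. Each of the $2^mt$ units needs its own inequality. ∎

## 6. Concluding Remarks

A single budget describes only a vanishing fraction of all priority systems. Nevertheless, the threshold KK-MBF functions account, up to a factor $2^{O(n\log n)}$, for all Chow vectors of the KK-MBF class. Every other member of the class still has a short description, by one polynomial inequality of logarithmic degree or by quadratically many linear ones.

Three questions remain. Our bounds do not determine the term of order $n\log n$ in $\log|\mathcal T_n|$. They also leave open the constant in Proposition 8. Finally, Proposition 6 counts only queries, and we do not know whether its bound can be reached in polynomial time.
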